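# How Deeply Must Modal Decision Trees Nest Their Back-Edges?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal decision trees classify Kripke models by checking formulas that are assembled, one edge at a time, along a branch. Their distinctive device is the back-edge, which closes a piece of a branch and turns it into a subformula. In this paper, we determine how much of this device is needed to tell two finite instances apart, in the basic modal logic. We prove that an instance with $n$ worlds can be separated from any non-bisimilar one with back-edges nested at most $\lfloor n/2\rfloor$ deep, and that this bound is attained for every $n$. The worst-case number of back-edges lies between $F_{n+1}-1$ and $2^{n-1}-1$, where $F_i$ is the $i$-th Fibonacci number. For instances that differ on a formula of modal depth $d\geq 1$, the worst-case nesting depth is exactly $d-1$. Finally, deciding whether two instances can be separated without back-edges is PSPACE-complete. For every $\varepsilon>0$, it is PSPACE-hard even to tell such pairs from those that need nesting depth at least $N^{1-\varepsilon}$, where $N$ is the total number of worlds.

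**Keywords:** Modal decision trees · Back-edges · Distinguishing formulas · Horton–Strahler number

## 1 Introduction

Symbolic classifiers are valued because their answers come with reasons. In a propositional decision tree [3], the reason is the conjunction of the literals met along a branch. When instances have an internal structure, consecutive tests must share quantifiers, and the way in which a branch is read as a formula becomes part of the model. First-order logical decision trees [2], whose expressive power is studied in [8], are a classic example.

*Modal decision trees*, introduced by Della Monica, Pagliarini, Sciavicco, and Stan [5], classify finite Kripke models; they are developed further in [13, 15], and the efficiency of learning them is the subject of [10]. Their edges carry only atomic decisions, and each new edge normally falls in the scope of all the modalities opened before it. To leave a scope, a tree uses a *back-edge*, which acts as a pair of brackets around a piece of a branch. Back-edges are thus the only structural addition to an ordinary decision tree. They are also a burden for interpretation, since reading a branch requires a stack as deep as their nesting. It is natural to ask how many back-edges, and how deeply nested, are needed to classify given instances, and whether one can recognize the cases in which they can be avoided. To the best of our knowledge, these questions have not been considered.

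In this paper, we answer both for pairs of instances. If one of two non-bisimilar instances has $n$ worlds, nesting depth $\lfloor n/2\rfloor$ suffices, however large the other is, and for every $n$ some pair needs that depth and exponentially many back-edges (Theorem 1). In terms of the modal depth $d$ at which the instances differ, the exact bound is $d-1$ (Theorem 2). The upper bounds extend to arbitrary datasets at the price of one more level (Theorem 3). As for recognition, it is PSPACE-hard to tell pairs that need no back-edge from pairs that need almost linear nesting (Theorem 4).

The closest earlier work concerns formulas that distinguish non-bisimilar states. Cleaveland [4] extracts them from partition refinement, and our upper bounds follow the same scheme. A distinguishing formula is not yet a separating tree, though: every formula occurs on some branch [5, Lemma 2], but both instances may leave that branch together before its end. Figueira and Gorín [7] show that distinguishing formulas can be exponentially long, which already forces exponentially high trees. Wißmann, Milius, and Schröder [16, Appendix A] give a direct proof by counting top-level modalities in a layered model, and we borrow that idea. Martens and Groote [11] show that minimizing the size of a distinguishing formula is NP-hard, whereas its modal depth, and then its negation depth, can be minimized in polynomial time. Kanellakis and Smolka [9] prove that each finite level of Milner's hierarchy of observational equivalences is PSPACE-complete; like them, we start from nondeterministic automata. The measure relevant here is a different one, a variant of the Horton–Strahler number [6] of a formula. What we add are its exact worst-case values, trees that attain them, and the hardness gap.

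Section 2 recalls modal decision trees. Section 3 proves the bounds on back-edges. Section 4 draws the consequences for learning, and Section 5 concludes.

## 2 Preliminaries

Modal formulas are built from $\top$ and propositional letters by $\neg$, $\wedge$, and $\Diamond$; the symbols $\bot,\vee,\to,\Box$ are the usual abbreviations. An *instance* is a finite Kripke model $(W,R,V)$ with an initial world, at which formulas are evaluated. We assume that all worlds are reachable from the initial one, since deleting the others changes nothing. We say that $w$ *sees* $w'$ if $wRw'$, and we write $R^j(w)$ for the set of worlds reachable from $w$ in exactly $j$ steps. Two instances satisfy the same formulas if and only if they are bisimilar [1]. A *dataset* is a finite set of pairwise non-bisimilar instances, each labeled with a class.

The next three definitions are from [5]. The *decisions* form the complementary pairs $\top,\bot$, and $p,\neg p$ for each letter $p$, and $\Diamond\top,\Box\bot$.

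**Definition 1 (modal decision tree).** A *modal decision tree* is a finite full binary tree whose leaves carry classes and whose edges carry decisions, with a map $b$ from internal (non-root, non-leaf) nodes to internal nodes. If $b(\nu)\neq\nu$, a *back-edge* leaves $\nu$, and $b(\nu)$ is its *target*. We require that:

1. $b(\nu)$ is $\nu$ or an ancestor of $\nu$;
2. distinct back-edges have distinct targets;
3. if $\mu$ lies strictly between $b(\nu)$ and $\nu$, then $b(\mu)$ lies strictly below $b(\nu)$;
4. a back-edge leaves every internal node entered by an edge labeled $\bot$ or $\Box\bot$;
5. the two edges from a node to its children have complementary labels.

Conditions 2 and 5 are printed in [5] without the evidently intended proviso that the two nodes involved be distinct.

Every edge has a *direction*, left ($\swarrow$) or right ($\searrow$). Paths go downwards, and the *inner* nodes of a path are those other than its two ends.

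**Definition 2 (path-formula).** Let $\pi=\nu_0\leadsto\nu_h$ be a path. If $h=0$, then $\varphi_\pi=\top$. If $h=1$, then $\varphi_\pi$ is the label of its edge. If $h>1$, let $\lambda$ be the label of its first edge. Let $\nu_i$ be the inner node whose back-edge has target $\nu_1$, if there is one, and let $i=1$ otherwise. With $\pi_1=\nu_1\leadsto\nu_i$ and $\pi_2=\nu_i\leadsto\nu_h$, the formula $\varphi_\pi$ is given by:

| first and last edge of $\pi$ | $\lambda\neq\Diamond\top$ | $\lambda=\Diamond\top$ |
|---|---|---|
| same direction | $\lambda\wedge(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$ | $\Diamond(\varphi_{\pi_1}\wedge\varphi_{\pi_2})$ |
| different directions | $\lambda\to(\varphi_{\pi_1}\to\varphi_{\pi_2})$ | $\Box(\varphi_{\pi_1}\to\varphi_{\pi_2})$ |

In [5], the second, *implicative*, row is chosen when exactly one of two things happens: the first edges of $\pi$ and $\pi_2$ have different directions, or $\varphi_{\pi_2}$ is implicative. Since a decision is not implicative, induction on $h$ shows that the two rules coincide.

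Three facts follow from the table by induction. The formula of a path depends only on its edges and on the back-edges that leave its inner nodes. *Flipping* a path, that is, replacing its last edge by the sibling edge, negates its formula. *Mirroring* a path, that is, reversing all directions, does not change its formula.

**Definition 3 (run).** A world *follows* a path if it satisfies the formulas of all its prefixes. The *run* of an instance is the unique branch followed by its initial world. A tree *separates* two instances if their runs differ, and it *fits* a dataset if the run of every instance ends in a leaf that carries its class.

Hence, if a tree separates two instances, they differ on the formula of some path from the root.

## 3 Nested Back-Edges

We begin with the two quantities that we want to bound.

**Definition 4 (nesting depth).** The *span* of the back-edge that leaves $\nu$ is the path $b(\nu)\leadsto\nu$. The back-edges *of* a path $\pi$ are those that leave its inner nodes. Their number is $\mathrm{be}(\pi)$, and the *nesting depth* $\mathrm{nd}(\pi)$ is the largest number of them whose spans share an edge of $\pi$. The nesting depth of a tree is the maximum over its branches.

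Both quantities have a counterpart on formulas.

**Definition 5 (rank, width).** Letters and $\top$ have *rank* $-1$ and *width* $0$. Negation changes neither measure, and:

$$
\begin{aligned}
\mathrm{rk}(\Diamond\alpha)&=\max\{0,\mathrm{rk}(\alpha)\}, &
\mathrm{rk}(\alpha\wedge\beta)&=\max\{\mathrm{rk}(\alpha),\ \mathrm{rk}(\beta),\ 1+\min\{\mathrm{rk}(\alpha),\mathrm{rk}(\beta)\}\},\\
\mathrm{wd}(\Diamond\alpha)&=\max\{1,\mathrm{wd}(\alpha)\}, &
\mathrm{wd}(\alpha\wedge\beta)&=\max\{1,\ \mathrm{wd}(\alpha)+\mathrm{wd}(\beta)\}.
\end{aligned}
$$

A conjunction of rank at most $k$ has a conjunct of rank at most $k-1$. If a formula contains two disjoint subformula occurrences, its rank exceeds the smaller of their ranks, and its width is at least the sum of their widths. By induction, a formula of rank $k\geq0$ has width at least $2^k$.

**Lemma 1.** *For every path $\pi$, we have $\mathrm{rk}(\varphi_\pi)\leq\mathrm{nd}(\pi)$ and $\mathrm{wd}(\varphi_\pi)\leq\mathrm{be}(\pi)+1$.*

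*Proof.* We use induction on the length $h$, with the notation of Definition 2. The cases $h\leq1$ are clear. Let $h>1$ and $k=\mathrm{nd}(\pi)$, and consider the ingredients of $\varphi_\pi$.

- The formula $\varphi_{\pi_2}$ has rank at most $k$ and width at most $\mathrm{be}(\pi_2)+1$.
- If $i=1$, then $\varphi_{\pi_1}=\top$. If $i>1$, then $\pi_1$ is the span of the back-edge leaving $\nu_i$, which is a back-edge of $\pi$ but not of $\pi_1$ or $\pi_2$. So $\varphi_{\pi_1}$ has rank at most $k-1$ and width at most $\mathrm{be}(\pi_1)+1$.
- If $\lambda\notin\{\Diamond\top,\Box\bot\}$, it has rank $-1$ and width $0$. If $\lambda=\Box\bot$, it has rank $0$ and width $1$. In this case, by condition 4, a further back-edge of $\pi$ leaves $\nu_1$; its span contains the first edge of $\pi$, so $k\geq1$.

In all cases $\varphi_{\pi_2}$ is combined only with formulas of rank at most $k-1$, and the widths add up to at most $\mathrm{be}(\pi)+1$. ∎

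Our lower bound uses a family of instances in which no letter is ever true.

**Definition 6 (ladder).** For $n\geq1$, the *ladder* $S_n$ has the $n$ worlds $1<\dots<n-1<\infty$. The initial world $\infty$ sees every world. World $1$ sees nothing, and every finite world $x\geq2$ sees $\infty$ and the worlds $y\leq x-2$.

Let $F_1=F_2=1$ and $F_{i+2}=F_{i+1}+F_i$.

**Lemma 2.** *The instances $S_n$ and $S_{n+1}$ are not bisimilar. Every formula on which they differ has rank at least $\lfloor n/2\rfloor$ and width at least $F_{n+1}$.*

*Proof.* Let $\gamma_1=\top$, $\gamma_2=\Diamond\top$, and $\gamma_{c+2}=\Diamond(\gamma_c\wedge\neg\gamma_{c+1})$. By induction, in $S_m$ the formula $\gamma_c$ defines $\{x : x\geq c\}$ for all $c\leq m+1$. So $\gamma_{n+2}$ holds in $S_{n+1}$. It fails in $S_n$, where $\gamma_n$ and $\gamma_{n+1}$ both define $\{\infty\}$.

For the bounds, evaluate formulas in $S_{n+1}$. If $\alpha$ is true at some world, define the *threshold* of $\Diamond\alpha$ to be $2$ if $\alpha$ is true at $\infty$, and $y+2$ otherwise, where $y$ is the least world satisfying $\alpha$. A formula $\Diamond\alpha$ with threshold $c$ defines $\{x : x\geq c\}$, and one without a threshold is false everywhere.

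We claim that a formula $\Diamond\alpha$ with threshold $c$ has rank at least $\lfloor c/2\rfloor-1$ and width at least $F_{c-1}$. We use structural induction, the cases $c\leq3$ being trivial. If $c\geq4$, then $\alpha$ is false at $c-3$, true at $c-2$, and false at $\infty$. Now, $\alpha$ is a Boolean combination of atoms, which are constant, and of formulas that begin with $\Diamond$. One of the latter changes value between $c-3$ and $c-2$, so it has threshold $c-2$. Another changes value between $c-2$ and $\infty$, so it has threshold at least $c-1$. These two occurrences are disjoint. Both have rank at least $\lfloor c/2\rfloor-2$, and their widths add up to at least $F_{c-3}+F_{c-2}$. The claim follows.

It remains to show that a formula on which $S_n$ and $S_{n+1}$ differ has a subformula with threshold $n+2$. The worlds of $S_n$ have the same successors in both models, except that $\infty$ also sees $n$ in $S_{n+1}$. Take a minimal subformula whose value at some world of $S_n$ differs in the two models. It has the form $\Diamond\alpha$, and $n$ must be the only world of $S_{n+1}$ that satisfies $\alpha$. So its threshold is $n+2$. ∎

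We turn to upper bounds, for which we need a notation for branches.

**Definition 7 (probe).** A *probe* is a finite, possibly empty, sequence of *steps*, followed by a *last edge* $(d,\lambda)$, where $d$ is a direction and $\lambda$ is a decision. A step is either an edge $(d,\lambda)$ with $\lambda\notin\{\bot,\Box\bot\}$, or a *block* $(d,[\sigma])$, where $\sigma$ is a probe.

We identify a probe with a path. A block $(d,[\sigma])$ stands for an *opening edge* $(d,\top)$ followed by the path $\sigma$, with a back-edge whose span is $\sigma$. Thus $\mathrm{be}$ counts the blocks, and $\mathrm{nd}$ is the depth of the brackets. Flipping and mirroring turn probes into probes with the same $\mathrm{be}$ and $\mathrm{nd}$. A nonempty prefix of a probe is also a probe, in which unfinished blocks have lost their brackets; its $\mathrm{be}$ and $\mathrm{nd}$ are no larger.

The *tree of* a probe is obtained by adding the missing sibling edges, each leading to a leaf. It satisfies Definition 1. Indeed, every block has its own opening edge, blocks are properly nested, and an edge labeled $\bot$ or $\Box\bot$ either enters a leaf or ends a block.

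A probe $\sigma$ *splits* a set $X$ of worlds if all worlds of $X$ follow its proper prefixes, and $\varphi_\sigma$ holds at some but not all of them. If a probe splits the pair of initial worlds of two instances, its tree separates them. For example,

$$(\swarrow,\Diamond\top)\ (\swarrow,[(\swarrow,\Diamond\top)])\ (\searrow,\Diamond\top)\ (\swarrow,\Diamond\top)$$

has a formula equivalent to $\Diamond(\Diamond\top\wedge\Box\Diamond\top)$, and its tree separates $S_2$ from $S_3$. We shall often use the following observation:

$$\text{if some but not all worlds of $X$ follow $\sigma$, then a prefix of $\sigma$ splits $X$.}\tag{1}$$

It suffices to take the shortest prefix that is not followed by all of $X$.

**Definition 8 (description).** Fix a Kripke model with set of worlds $W$. A *description* of $X\subseteq W$ is a sequence of probes $\sigma_1,\dots,\sigma_r$, each ending with a left edge, with the following property. Put $X_0=W$ and $X_i=\{w\in X_{i-1} : w\Vdash\varphi_{\sigma_i}\}$; then $\sigma_i$ splits $X_{i-1}$ for every $i$, and $X_r=X$. For $j\geq0$ with $j+r\geq1$, we define the probe

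$$\rho_j(X)=(\swarrow,\Diamond\top)^j\ \langle\sigma_1\rangle\cdots\langle\sigma_{r-1}\rangle\ \sigma_r ,$$

which is just $(\swarrow,\Diamond\top)^j$ if $r=0$. Here $\langle\sigma\rangle$ is $\sigma$ itself if $\sigma$ is a single edge labeled by a literal, and it is the block $(\swarrow,[\sigma])$ otherwise.

Observe that $\sigma_r$ is not bracketed. This is the source of the factor $1/2$ in Theorem 1.

**Lemma 3.** *A world $w$ follows $\rho_j(X)$ if and only if $R^j(w)\cap X\neq\emptyset$.*

*Proof.* Let $\chi_i=\varphi_{\sigma_1}\wedge\dots\wedge\varphi_{\sigma_i}$, which defines $X_i$. By Definition 2, the formula of a prefix of $\rho_j(X)$ is equivalent to:

- $\Diamond^m\top$ for some $m\leq j$, if the prefix ends within the first $j$ edges;
- $\Diamond^j\chi_{i-1}$, if it ends with the opening edge of $\langle\sigma_i\rangle$;
- $\Diamond^j(\chi_{i-1}\wedge\varphi_{\sigma'})$, if it ends with a prefix $\sigma'$ of $\sigma_i$ whose last edge is left;
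- $\Box^j(\chi_{i-1}\to\varphi_{\sigma'})$, if it ends with a prefix $\sigma'$ of $\sigma_i$ whose last edge is right.

The formula of the whole probe is equivalent to $\Diamond^j\chi_r$, which gives one implication. Conversely, let $x\in R^j(w)\cap X$. Then $x$ follows every $\sigma_i$ and lies in every $X_i$, so it witnesses the first three kinds of formulas. In the fourth kind, $\sigma'$ is a proper prefix of $\sigma_i$, because $\sigma_i$ ends with a left edge. Hence $\varphi_{\sigma'}$ holds throughout $X_{i-1}$, and the formula is true at $w$. ∎

**Theorem 1 (bounds by number of worlds).** *Let $n\geq1$.*

1. *An instance with $n$ worlds is separated from any non-bisimilar instance by the tree of a probe with nesting depth at most $\lfloor n/2\rfloor$ and at most $2^{n-1}-1$ back-edges.*
2. *Every modal decision tree that separates $S_n$ from $S_{n+1}$ has a branch with nesting depth at least $\lfloor n/2\rfloor$ and at least $F_{n+1}-1$ back-edges.*

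*Proof.* Item 2 follows from Lemmas 1 and 2. For item 1, let $I$ have $n$ worlds and let $J$ be not bisimilar to $I$. Let $u,v$ be their initial worlds, and let $W$ be the disjoint union of their worlds. We refine a partition of $W$ into *cells*, each with a description, starting from the single cell $W$ with the empty description.

*Rounds.* As long as $u$ and $v$ share a cell, the partition is not a bisimulation. So some cell $X$ contains worlds $x,y$ such that either a letter $p$ holds at $x$ and not at $y$, or $x$ sees a world of some cell $Y$ and $y$ does not. The probe $(\swarrow,p)$ in the first case, and $\rho_1(Y)$ in the second, is followed by $x$ and not by $y$. By (1), one of its prefixes splits $X$; in round $t$, call it $\theta_t$. Replace $X$ by its two parts. Describe them by extending the description of $X$ with $\theta_t$ and with its flip, respectively, each mirrored if necessary so that it ends with a left edge.

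*Cost.* We claim that after $t\geq1$ rounds, for every cell $X$ and every $j$,

$$\mathrm{nd}(\rho_j(X))\leq\lfloor t/2\rfloor,\qquad \mathrm{be}(\rho_j(X))+1\leq2^{t-1}.\tag{2}$$

We use induction on $t$. The probe $\theta_1$ is a single edge. For $2\leq s\leq t$, the probe $\theta_s$ is a single edge or a prefix of some $\rho_1(Y)$ formed after $s-1$ rounds. Hence $\mathrm{nd}(\theta_s)\leq\lfloor(s-1)/2\rfloor$ and $\mathrm{be}(\theta_s)+1\leq2^{s-2}$. The description of $X$ consists of flipped or mirrored copies of $\theta_{t_1},\dots,\theta_{t_r}$, with $t_1<\dots<t_r\leq t$ and $r\geq1$. Only the first $r-1$ can be bracketed, and their indices are at most $t-1$. So each block has depth at most $1+\lfloor(t-2)/2\rfloor=\lfloor t/2\rfloor$, while the last probe has depth at most $\lfloor(t-1)/2\rfloor$. Moreover,

$$\mathrm{be}(\rho_j(X))+1\leq\sum_{s=1}^{t}(\mathrm{be}(\theta_s)+1)\leq1+\sum_{s=2}^{t}2^{s-2}=2^{t-1}.$$

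*Termination.* Stop as soon as $u$ and $v$ lie in different cells, or some cell contains no world of $I$. This happens after $t\leq n$ rounds, since $n$ rounds produce $n+1$ cells. In the first case, $\theta_t$ splits $\{u,v\}$. In the second, let $X$ be a cell that contains only worlds of $J$, and choose $j$ such that $R^j(v)$ meets $X$. By Lemma 3, $v$ follows $\rho_j(X)$ and $u$ does not, so a prefix of $\rho_j(X)$ splits $\{u,v\}$. In both cases, (2) gives the required bounds. ∎

In particular, every further level of nesting allows trees to separate new pairs. Together with Lemmas 1 and 2, the theorem also gives a statement about modal logic alone: formulas of rank at most $\lfloor n/2\rfloor$ distinguish an $n$-world instance from all non-bisimilar ones, and no smaller bound works.

Ladders have cycles and unbounded branching. The next result shows that neither feature is needed to force deep nesting.

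**Theorem 2 (bounds by modal depth).** *Let $d\geq1$. Two instances that differ on a formula of modal depth at most $d$ are separated by the tree of a probe with nesting depth at most $d-1$. This is optimal, even for acyclic instances over two letters in which every world sees at most four worlds.*

*Proof.* Perform rounds as above, grouped in phases. In phase $0$, split cells by letters as long as possible. In phase $i\geq1$, split cells as long as possible using only the probes $\rho_1(Y)$, where $Y$ and its description are taken from the end of phase $i-1$. By induction, at the end of phase $i$ the worlds of a cell agree on all formulas of modal depth at most $i$. So the initial worlds are split by a probe of some phase $i\leq d$. The probes of phase $0$ are literal edges, which are never bracketed, so those of phase $1$ have no blocks. Each later phase adds at most one level of brackets.

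For optimality, take worlds $x_i^A$ for $0\leq i\leq d$ and $A\subseteq\{1,2\}$; those with index $i$ form *layer* $i$. The world $x_0^A$ sees nothing and satisfies exactly the letters $p_a$ with $a\in A$. For $i\geq1$, the world $x_i^A$ satisfies no letter, and it sees $x_{i-1}^{\emptyset}$, $x_{i-1}^{\{1,2\}}$, and $x_{i-1}^{\{a\}}$ for each $a\in A$. By induction, any two worlds of layer $i$ differ on a formula of modal depth at most $i$. We prove, for $i\geq1$:

- $(P_i)$ formulas of rank at most $i-2$ are constant on layer $i$;
- $(Q_i)$ on layer $i$, the value of a formula of rank at most $i-1$ is a monotone or an antitone function of $A$.

Statement $(P_1)$ is clear. Given $(P_i)$, we obtain $(Q_i)$ by structural induction. Atoms are constant, every $\Diamond\alpha$ is monotone, negation exchanges the two cases, and every conjunction has a constant conjunct. Given $(Q_i)$, a formula $\alpha$ of rank at most $i-1$ that holds somewhere on layer $i$ holds at $x_i^\emptyset$ or at $x_i^{\{1,2\}}$. All of layer $i+1$ sees both, so $\Diamond\alpha$ is constant there, and $(P_{i+1})$ follows.

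By $(P_d)$ and Lemma 1, separating the instances generated by $x_d^{\{1\}}$ and $x_d^{\{2\}}$ requires nesting depth at least $d-1$. ∎

## 4 Applications

We now consider what these results mean for a learner. The first consequence is that nesting can be bounded independently of the number of instances.

**Theorem 3 (fitting).** *Suppose that, in a dataset, any two instances of different classes have their initial worlds split by a probe of nesting depth at most $k$. Then the dataset is fitted by a tree of nesting depth at most $k+1$. In particular, depth $\lfloor n/2\rfloor+1$ suffices whenever each instance has at most $n$ worlds. For $n\geq2$, some such dataset requires depth $\lfloor(n-1)/2\rfloor$.*

*Proof.* We build the tree recursively. Suppose that a node $\mu$ is reached by a set $D$ of instances, which we identify with their initial worlds. If $D$ contains only one class, $\mu$ is a leaf. Otherwise, by the hypothesis and (1), a probe $\sigma$ with $\mathrm{nd}(\sigma)\leq k$ splits $D$. Attach to $\mu$ a path $\mu,\mu_1,\mu_2$ of two left edges labeled $\top$, whose siblings lead to leaves, and attach the tree of $\sigma$ to $\mu_2$. Let $\nu_1,\nu_2$ be the ends of $\sigma$ and of its flip, and let $D_1,D_2$ be the corresponding parts of $D$. Continue recursively at $\nu_i$ with $D_i$, and set $b(\nu_i)=\mu_i$ unless $\nu_i$ becomes a leaf.

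Every branch is a probe of nesting depth at most $k+1$, and all targets are distinct, so Definition 1 is satisfied. By induction, the path from the root to $\mu$ consists of steps $(\swarrow,\top)$ and of blocks whose formulas hold on $D$. Therefore, on $D$, a path that continues below $\mu$ has the same truth value as its part below $\mu$. It follows that $\nu_i$ is reached exactly by $D_i$, and the tree fits the dataset.

The last two claims follow from Theorem 1, the second one with the dataset $\{S_{n-1},S_n\}$. ∎

A learner would like to avoid back-edges whenever it can. For two instances, this possibility has a simple logical description.

**Lemma 4.** *Two instances are separated by a tree without back-edges if and only if they differ on a formula of rank at most $0$. In that case, a probe without blocks splits their initial worlds.*

*Proof.* One implication is Lemma 1. Conversely, let $\varphi$ have rank at most $0$, and let it be true at the initial world $u$ and false at the initial world $v$. After pushing negations inwards and simplifying constants, $\varphi$ has the form $O_1\cdots O_r\,\lambda$. Here $\lambda$ is a literal or a constant, and each $O_i$ is one of $g\wedge\cdot$, $g\vee\cdot$, $\Diamond$, $\Box$, with $g$ a literal. Translate these four operators into the steps $(\swarrow,g)$, $(\searrow,\neg g)$, $(\swarrow,\Diamond\top)$, $(\searrow,\Diamond\top)$, respectively, and add the last edge $(\swarrow,\lambda)$. The formula of the resulting probe is equivalent to $\varphi$.

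Consider the prefix that ends with step $i$. If that step is left, its formula is equivalent to $O_1\cdots O_{i-1}\,g$ or to $O_1\cdots O_{i-1}\Diamond\top$. By monotonicity, this follows from $\varphi$, so it holds at $u$. If the step is right, its formula is the negation of $O_1\cdots O_{i-1}\,g$ or of $O_1\cdots O_{i-1}\Box\bot$. This follows from $\neg\varphi$, so it holds at $v$. Thus the formula of every prefix holds at $u$ or at $v$. Since $v$ does not follow the whole probe, the shortest prefix that is not followed by both splits $\{u,v\}$. ∎

As an example, consider point-based time series, that is, finite strict linear orders whose initial world is the first point. Given two different ones, let $a_0\cdots a_m$ be the sequence of valuations of one of maximal length. A formula of rank at most $0$ states that $a_0$ holds now and that $a_1,\dots,a_m$ hold later, in this order, and it fails in the other series. By Lemma 4 and Theorem 3, every dataset of this kind is fitted with nesting depth at most $1$.

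On arbitrary instances, the favorable cases are hard to recognize. We reduce from the PSPACE-complete problem of deciding whether a nondeterministic finite automaton over $\{0,1\}$ rejects some word [12]. The idea is to chain $k$ copies of the automaton. A single rejected word lets a formula of rank $0$ traverse all of them; if there is none, each copy costs one level of rank.

**Lemma 5.** *Given an automaton $\mathcal A$ with $m$ states and $k\geq1$ in unary, one can compute in polynomial time two non-bisimilar instances over four letters, with at most $8k(m+2)$ worlds in total, such that:*

1. *if $\mathcal A$ rejects some word, they differ on a formula of rank $0$;*
2. *otherwise, they agree on all formulas of rank less than $k$.*

*Proof.* Let $q_0$ be the initial state, and let $L(q)$ be the language accepted from $q$. Add a rejecting state $z$ and an accepting state $t$, each looping on both symbols. Then add transitions on both symbols from every state to $z$. The old languages are unchanged, $L(z)=\emptyset$, and $L(t)=\{0,1\}^*$. Let $Q$ be the resulting set of states.

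We build a model over the letters $p_0,p_1,p_e,f$. Layer $0$ consists of two worlds that see nothing: $u_0$ satisfies only $p_e$, and $v_0$ satisfies only $p_e$ and $f$. For $1\leq i\leq k$, layer $i$ consists of the worlds $(i,q,a)$ with $q\in Q$ and $a\in\{0,1,e\}$. We put $u_i=(i,q_0,e)$ and $v_i=(i,t,e)$. The world $(i,q,a)$ satisfies only $p_a$, and it sees:

- $(i,q',a')$, for every transition from $q$ to $q'$ on $a'\in\{0,1\}$;
- $u_{i-1}$, in all cases;
- $v_{i-1}$, if $q$ is accepting.

Consider the instances generated by $u_k$ and $v_k$. Each has at most $3k|Q|+2$ worlds.

Suppose that $\mathcal A$ rejects $a_1\cdots a_l$. Let $\psi_0=f$ and

$$\psi_i=\Diamond(p_{a_1}\wedge\Diamond(p_{a_2}\wedge\cdots\Diamond(p_{a_l}\wedge\Diamond(p_e\wedge\psi_{i-1}))\cdots)).$$

By induction, $\psi_i$ is true at $v_i$ and false at $u_i$. The formula $\psi_k$ has rank $0$.

Suppose instead that $\mathcal A$ accepts every word. We prove, for $1\leq i\leq k$:

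- $(A_i)$ worlds of layer $i$ with the same third component agree on formulas of rank at most $i-2$;
- $(B_i)$ $u_i$ and $v_i$ agree on formulas of rank at most $i-1$.

Statement $(A_1)$ is clear.

*$(A_i)$ implies $(B_i)$.* For $T\subseteq\{0,1\}^*$, let $Q_T=\{q\in Q : L(q)\cap T\neq\emptyset\}$. We show that, for every $\alpha$ of rank at most $i-1$ and every $a$, the set

$$G(\alpha,a)=\{q\in Q : (i,q,a)\Vdash\alpha\}$$

is some $Q_T$ or the complement of one. This suffices, because $L(q_0)=L(t)$ implies that such a set contains both $q_0$ and $t$ or neither.

We use structural induction. Atoms yield $\emptyset=Q_\emptyset$ or its complement, and negation is immediate. In a conjunction, one conjunct has rank at most $i-2$, so by $(A_i)$ it yields $\emptyset$ or $Q$. Now consider $\Diamond\alpha$. If $\alpha$ holds at $u_{i-1}$, then $\Diamond\alpha$ holds on the whole layer. The same is true if $G(\alpha,a')$ is the complement of some $Q_T$ for an $a'\in\{0,1\}$, since that set contains $z$ and the whole layer sees $(i,z,a')$. In the remaining case, $G(\alpha,0)=Q_{T_0}$ and $G(\alpha,1)=Q_{T_1}$ for some $T_0,T_1$. Then $G(\Diamond\alpha,a)=Q_T$, where $T$ is $0T_0\cup1T_1$, together with the empty word if $\alpha$ holds at $v_{i-1}$.

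*$(B_i)$ implies $(A_{i+1})$.* We use structural induction on formulas of rank at most $i-1$; only $\Diamond\alpha$ needs attention. The successors of a world of layer $i+1$ fall into three groups: the worlds of that layer with third component $0$, those with third component $1$, and $\{u_i,v_i\}$. Every world of the layer sees a member of each group. On each group $\alpha$ is constant, by the induction hypothesis and by $(B_i)$. So $\Diamond\alpha$ is constant on the layer.

Item 2 is $(B_k)$. Finally, we test in polynomial time [9] whether $u_k$ and $v_k$ are bisimilar. If they are not, we output their instances. If they are, then $\mathcal A$ accepts every word, and we output $S_{2k}$ and $S_{2k+1}$, which satisfy item 2 by Lemma 2. ∎

**Theorem 4 (complexity).** *Let the input be two non-bisimilar instances with $N$ worlds in total.*

1. *Deciding whether a tree without back-edges separates them is PSPACE-complete.*
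2. *For every fixed $k\geq0$, deciding whether a tree of nesting depth at most $k$ separates them is PSPACE-hard.*
3. *For every fixed $0<\varepsilon<1$, it is PSPACE-hard to distinguish the following two cases: a tree without back-edges separates them; every separating tree has a branch with nesting depth at least $N^{1-\varepsilon}$ and at least $2^{N^{1-\varepsilon}}-1$ back-edges.*

*Proof.* For membership in item 1, we use Lemma 4. Guess a formula $O_1\cdots O_r\lambda$ from the inside out, storing only the set of worlds at which the current formula holds. Accept when this set contains exactly one of the two initial worlds. This takes nondeterministic polynomial space, which suffices by Savitch's theorem [14].

For hardness, apply Lemma 5 with a parameter $k'$. If the automaton rejects some word, no back-edge is needed, by Lemma 4. Otherwise, every separating tree has a path from the root whose formula has rank at least $k'$, and hence width at least $2^{k'}$. By Lemma 1, that path has nesting depth at least $k'$ and at least $2^{k'}-1$ back-edges. Taking $k'=k+1$ proves the hardness claims in items 1 and 2. For item 3, take $k'=(8(m+2))^{\lceil1/\varepsilon\rceil}$. Then $N\leq8k'(m+2)\leq(k')^{1+\varepsilon}$, and so $N^{1-\varepsilon}\leq k'$. ∎

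The exponent in item 3 cannot be raised to $1$, since by Theorem 1 nesting depth at most $N/4$ always suffices.

## 5 Conclusions

We have measured what back-edges contribute to modal decision trees. To separate two instances, the worst-case nesting depth is exactly $\lfloor n/2\rfloor$ when one of them has $n$ worlds, and exactly $d-1$ when they differ at modal depth $d$. One more level suffices for whole datasets. Consequently, a learner that caps the nesting at a constant cannot fit all datasets, and deciding whether a given dataset respects the cap is PSPACE-hard already for two instances.

Some questions remain open. The worst-case number of back-edges is $2^{\Theta(n)}$, but we only know that its growth rate lies between the golden ratio and $2$. For fixed $k\geq1$, we do not know whether separation with nesting depth $k$ is in PSPACE, nor whether it coincides with disagreement on a formula of rank at most $k$.

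Finally, our lower bounds concern general Kripke models with one modality, and point-based time series show that they can fail on restricted frames. It would be interesting to know how much nesting is needed over the interval frames used in [5], when a single tree has to classify series of all lengths.
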